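\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\pk}{\mathrm{pk}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Distribution of Peaks over Permutations Avoiding a Monotone Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland found the generating function for peaks over 321-avoiding permutations. We extend their theorem to monotone patterns of every length. For each such pattern, we prove that the peak polynomial has only simple negative zeros once the permutations are long enough; for 321 this holds at every length. We also find the limiting distribution of the zeros, and an explicit asymptotic formula for the number of avoiders of length $n$ with $k$ peaks, valid whenever $k$ and $n-2k$ both tend to infinity.
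\end{abstract}

\section{Introduction}

Write $\mathcal{S}_n$ for the set of permutations $\pi=\pi_1\cdots\pi_n$ of $\{1,\dots,n\}$. A permutation \emph{avoids} a pattern $\rho$ if none of its subsequences is in the same relative order as $\rho$, and $\mathcal{S}_n(\rho)$ is the set of such permutations in $\mathcal{S}_n$. The \emph{monotone} patterns are $I_m=12\cdots m$ and $J_m=m\cdots 21$. A \emph{peak} of $\pi$ is a position $i$ with $\pi_{i-1}<\pi_i>\pi_{i+1}$, and $\pk(\pi)$ is the number of peaks. For instance, $264153$ has two peaks and avoids $J_4$, but it does not avoid $J_3$.

Throughout, $d\geq 2$ is a fixed integer, on which all implied constants may depend. Let $a_{n,k}$ be the number of permutations in $\mathcal{S}_n(J_{d+1})$ with $k$ peaks, and put
$$P_n(q)=\sum_{k\geq 0}a_{n,k}q^k,\qquad \mathcal{P}_d(q,z)=\sum_{n\geq 0}P_n(q)z^n.$$
For $n\geq1$ the \emph{peak polynomial} $P_n$ has degree $\lfloor (n-1)/2\rfloor$, which is attained by $13254\cdots$. Finally, let $C(z)=\sum_{r\ge0} C_rz^r=(1-\sqrt{1-4z})/(2z)$ be the Catalan generating function.

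In this notation, the main theorem of Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland \cite[Theorem 3]{BKLPRW} reads
\begin{equation}\label{E:source}
\mathcal{P}_2(q,z)=1+z\,C\bigl(z-(1-q)z^2\bigr)^2.
\end{equation}
We determine $\mathcal{P}_d$ for every $d$, and use the answer to describe both the zeros and the coefficients of $P_n$. Table \ref{T:summary} lists the results. Section \ref{S:history} reviews earlier work, and Section \ref{S:peaks} gives the exact enumeration. In Section \ref{S:asym} we estimate $P_n(q)$ for complex $q$. These estimates lead to our central result, the real-rootedness theorem of Section \ref{S:zeros}, which we apply to the numbers $a_{n,k}$ in Section \ref{S:coeff}.

\begin{table}[hbt]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Result&Range&Location\\
\hline
Exact formula for $\mathcal{P}_d$; D-finiteness&all $d$&Thm.~\ref{T:gf}\\
\hline
Analogue of \eqref{E:source} for 4321&$d=3$&Cor.~\ref{C:4321}\\
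\hline
Asymptotics of $P_n(q)$ for complex $q$&all $d$&Thm.~\ref{T:asym}\\
\hline
All zeros of $P_n$ are simple and negative&all $d$, $n\geq n_0(d)$&Thm.~\ref{T:real}\\
\hline
Limiting distribution of the zeros&all $d$&Prop.~\ref{P:density}\\
\hline
Asymptotics of $a_{n,k}$&all $d$&Thm.~\ref{T:coeff}\\
\hline
\end{tabular}
\end{center}
\caption{Peaks over $\mathcal{S}_n(J_{d+1})$}
\label{T:summary}
\end{table}

\section{History}\label{S:history}

\subsection{Patterns of Length Three}

Formula \eqref{E:source} was proved with Dyck paths, using the enumeration of $\mathcal{S}_n(321)$ by descents due to Barnabei, Bonetti, and Silimbani \cite{BBS}. Slattery-Holmes \cite{SH} later treated the whole peak set over $\mathcal{S}_n(321)$, by expanding its peak quasisymmetric function in Schur $Q$-functions. Borga \cite{Borga} proved central limit theorems for consecutive patterns in several classes, including $\mathcal{S}_n(123)$. Han and Kitaev \cite{HK} found joint distributions for the classes avoiding two patterns of length three.

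\subsection{Longer Patterns}

The numbers $P_n(1)$ are classical. Regev \cite{Regev} found their asymptotics, Gessel \cite{Gessel} gave a determinant for their generating function, and Rains \cite{Rains} wrote them as integrals over the unitary group. Our Theorems \ref{T:gf} and \ref{T:asym} reduce at $q=1$ to the results of Rains and Regev. Baxter \cite{Baxter} showed how to compute peak polynomials from an enumeration scheme.

Zhou and Yan \cite[Corollary 1.4]{ZY} proved that the peak set has the same distribution over $\mathcal{S}_n(I_j\oplus\rho)$ as over $\mathcal{S}_n(J_j\oplus\rho)$, where $\oplus$ is the direct sum and $\rho$ is arbitrary. Reversal also preserves $\pk$. Hence all our results apply to each pattern $J_j\oplus I_{d+1-j}$ and its reverse, and to valleys for the complements of these patterns. For $d=3$, the results on peaks cover 1234, 2134, 3214, 4123, 4312, and 4321.

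\subsection{Real Zeros}

Warren and Seneta \cite{WS} proved that the peak polynomial of $\mathcal{S}_n$ is real-rooted. Elizalde, Rivera, and Zhuang \cite{ERZ} did the same for $\mathcal{S}_n(231)$, by relating it to the Narayana polynomial. Xiao \cite{Xiao} proved real-rootedness of the toric $g$-contribution polynomials, which include the descent polynomials of $\mathcal{S}_n(321)$. Our argument for $d=2$ is an interlacing induction of the same standard kind. For $d\geq 3$ we know of no earlier result on the zeros of $P_n$, and our argument is analytic.

\section{Peaks}\label{S:peaks}

Let $x=(x_1,\dots,x_d)$, let $e_j$ be the $j$th elementary symmetric polynomial in $x$, and let $\Delta(x)=\prod_{i<j}(x_i-x_j)$. For a symmetric Laurent series $f$, define
$$\langle f\rangle=\mathrm{CT}\,f(x)\prod_{i<j}\Bigl(1-\frac{x_i}{x_j}\Bigr)=\frac1{d!}\,\mathrm{CT}\,f(x)\Delta(x)\Delta(x^{-1}),$$
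where CT is the constant term in $x$. The second form comes from averaging the first over all orderings of the variables. Put
$$w=1-q,\qquad E=\sum_{j\geq0}w^je_{2j},\qquad O=\sum_{j\geq0}w^je_{2j+1},\qquad K=\frac{E}{E-O}.$$

\begin{theorem}\label{T:gf}
For all $d\geq2$,
$$\mathcal{P}_d(q,z)=\left\langle\frac{K}{1-z(x_1^{-1}+\cdots+x_d^{-1})}\right\rangle,$$
where the fraction is expanded in powers of $z$, and $K$ in powers of $x$. In particular, $\mathcal{P}_d$ is D-finite in $q$ and $z$.
\end{theorem}

The proof passes through words. A peak of a word $v$ is a position $i$ with $v_{i-1}\leq v_i>v_{i+1}$. The next lemma is a form of known symmetric function identities for peaks; see Stembridge \cite{Stembridge} and Gessel and Zhuang \cite{GZ}. A direct proof is short.

\begin{lemma}\label{L:words}
The sum of $q^{\pk(v)}x_{v_1}x_{v_2}\cdots$ over all words $v$ on $\{1,\dots,d\}$ is $K$.
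\end{lemma}

\begin{proof}
We use induction on the size of the alphabet, starting with the empty alphabet. Suppose that $G=O/(E-O)$ counts the nonempty words, and adjoin a new largest letter of weight $u$. Split a word at its maximal blocks of new letters. A block followed by an old letter creates one peak, unless it is a single letter at the start of the word. No other peaks are created or destroyed. So the words starting with an old letter are counted by $G/(1-u-quG)$, and all words are counted by
$$\frac1{1-u}+\Bigl(1+u+\frac{qu^2}{1-u}\Bigr)\frac{G}{1-u-quG}=\frac{E+wuO}{(E+wuO)-(O+uE)}.$$
Adjoining the variable $u$ turns $E$ into $E+wuO$ and $O$ into $O+uE$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gf}]
We use standard facts about RSK and the Schur polynomials $s_\lambda$ \cite[Chapter 7]{Stanley}. A word or permutation has the same descent set as its recording tableau, so this tableau determines its peaks. Let $Q_\lambda(q)$ count the $f^\lambda$ standard tableaux of shape $\lambda$ by peaks. A permutation avoids $J_{d+1}$ exactly when its shape has at most $d$ rows. Summing over such shapes, we have
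$$K=\sum_\lambda Q_\lambda s_\lambda(x),\qquad P_n=\sum_{\lambda\vdash n}f^\lambda Q_\lambda,\qquad \Bigl(\sum_ix_i^{-1}\Bigr)^n=\sum_{\lambda\vdash n}f^\lambda s_\lambda(x^{-1}).$$
By the bialternant formula, $\langle s_\lambda(x)s_\mu(x^{-1})\rangle$ is 1 if $\lambda=\mu$ and 0 otherwise. Thus
\begin{equation}\label{E:ct}
P_n(q)=\bigl\langle (x_1^{-1}+\cdots+x_d^{-1})^nK\bigr\rangle.
\end{equation}
Equivalently, $P_n$ is the coefficient of $(zx_1\cdots x_d)^{n+d-1}$ in the rational power series
$$\frac{(zx_1\cdots x_d)^{d-1}K}{1-ze_{d-1}}\prod_{i<j}\Bigl(1-\frac{x_i}{x_j}\Bigr).$$
Diagonals of D-finite series are D-finite by a theorem of Lipshitz \cite{Lipshitz}.
\end{proof}

To recover \eqref{E:source}, take $d=2$. The binomial theorem gives
\begin{equation}\label{E:rule}
\left\langle\frac{e_1^ie_2^j}{1-z(x_1^{-1}+x_2^{-1})}\right\rangle=C_{i+j}\,z^{i+2j}.
\end{equation}
So we may substitute $e_1=zX$ and $e_2=z^2X$, and then replace each $X^r$ by $C_r$. Since $K=1+e_1/(1-e_1+we_2)$, the result is $1+z\sum_rC_{r+1}(z-wz^2)^r$, which is \eqref{E:source}. The same rule handles the next pattern.

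\begin{cor}\label{C:4321}
Let
$$\alpha=\frac{z(u-2z)}{(u-z)^2},\qquad \beta=\frac{wzu^3}{(u-z)^2},\qquad Y=\frac{zu\bigl(u-z-w(1-z)u^2\bigr)}{(1-u)(u-z)^2}.$$
Expanding first in $z$ and then in $u$, the generating function for peaks over 4321-avoiding permutations is
$$\mathcal{P}_3(q,z)=[u^0]\,\frac{u\bigl(C(Y)+(\beta-\alpha-\alpha\beta)C(Y)^2-\alpha\beta\, C(Y)^3\bigr)}{(u-z)(1-u)}.$$
\end{cor}

\begin{proof}
Put $u=x_3$ and $z'=zu/(u-z)$, and let $e_1,e_2$ refer to $x_1,x_2$ only. By Theorem \ref{T:gf}, $\mathcal{P}_3$ is the coefficient of $u^0$ in the two-variable bracket of
$$\frac{u}{u-z}\cdot\frac{(1-e_1/u+e_2/u^2)(1+we_2+wue_1)}{(1-u)(1+we_2)-(1-wu)e_1}\cdot\frac1{1-z'(x_1^{-1}+x_2^{-1})}.$$
Apply \eqref{E:rule} with $z'$ in place of $z$. The middle factor becomes
$$\frac{(1-\alpha X)(1+\beta X)}{(1-u)(1-YX)}.$$
Now use $\sum_rC_{r+1}Y^r=C(Y)^2$ and $\sum_rC_{r+2}Y^r=C(Y)^2+C(Y)^3$.
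\end{proof}

For 4321, the polynomials $P_3,\dots,P_6$ are $4+2q$, $7+16q$, $11+76q+16q^2$, and $16+282q+215q^2$.

\section{Asymptotics}\label{S:asym}

The map $\theta\mapsto q=\sech^2(d\theta)$ sends the strip $|\Im\theta|<\pi/(2d)$ onto the cut plane $\mathbb{C}\setminus(-\infty,0]$, and identifies only $\theta$ with $-\theta$. So the even functions
$$R(q)=d\tanh(d\theta)\coth\theta,\qquad A(q)=\frac{\sinh(d\theta)\cosh(d\theta)}{d\sinh\theta\,(\cosh\theta)^{d^2}}$$
are analytic in $q$ on the cut plane. They have no zeros there, and $R(1)=d^2$ and $A(1)=1$. Let
$$\gamma=\frac{d^2-1}{2},\qquad \kappa=\frac{d^{d^2/2}\,1!\,2!\cdots(d-1)!}{2^{\gamma}(2\pi)^{(d-1)/2}}.$$

\begin{theorem}\label{T:asym}
Fix $\delta>0$. If $|\arg q_n|\leq\pi-\delta$, $n^d|q_n|\to\infty$, and $|q_n|/n^2\to0$, then
$$P_n(q_n)\sim\kappa\,n^{-\gamma}A(q_n)R(q_n)^n.$$
\end{theorem}

To locate zeros we need a stronger statement, which remains valid on the cut and at $q=\infty$. Write $s=\sinh(d\theta)$ and $c=\cosh(d\theta)$. For $n\geq 1$ define
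$$p_n(\theta)=c^{n-1}P_n(c^{-2}),\qquad m_n(\theta)=\frac{\kappa\,n^{-\gamma}(d\coth\theta)^n}{d\sinh\theta\,(\cosh\theta)^{d^2}}.$$
The function $p_n$ is a polynomial in $c$, so it is entire. The product $s^{n+1}m_n$ has a removable singularity at $\theta=0$. All statements about sequences below also hold, with the same proofs, when $n$ runs through a subsequence.

\begin{prop}\label{P:two}
Suppose that $\Re\theta_n\to a\in[0,\infty]$, that $\Im\theta_n\to b\in[0,\frac{\pi}{2d}]$, and that $ne^{-2\Re\theta_n}\to\infty$. Let $s=\sinh(d\theta_n)$.
\begin{enumerate}
\item[(i)] If $b<\frac{\pi}{2d}$, then $p_n(\theta_n)\sim s^{n+1}m_n(\theta_n)$.
\item[(ii)] If $b=\frac{\pi}{2d}$ and $(d,a)\neq(2,\infty)$, then
$$p_n(\theta_n)=s^{n+1}\bigl((1+o(1))\,m_n(\theta_n)+(1+o(1))\,m_n(\theta_n-\ii\pi/d)\bigr).$$
\end{enumerate}
\end{prop}

We treat $a<\infty$ and $a=\infty$ with different contours. Both cases end with the same form of Laplace's method.

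\subsection{Integrals over a Torus}

Let $\T$ be the group of $\xi\in\mathbb{C}^d$ with all $|\xi_i|=1$ and $\xi_1\cdots\xi_d=1$. Let $\nu$ be the measure with density $|\Delta(\xi)|^2/d!$ with respect to Haar probability measure on $\T$. A monomial has nonzero Haar integral only if it is a power of $\xi_1\cdots\xi_d$. So for a symmetric Laurent polynomial $f$,
\begin{equation}\label{E:torus}
\int_\T f(y\xi)\,d\nu(\xi)=\sum_{k\in\mathbb{Z}}y^{dk}\bigl\langle f/(x_1\cdots x_d)^k\bigr\rangle .
\end{equation}
The same holds for a convergent symmetric power series $f$ and small $y$. Near $\mathbf{1}=(1,\dots,1)$ we write $\xi_j=e^{\ii\varphi_j}$, where $\varphi$ lies in the hyperplane $V=\{\varphi\in\mathbb{R}^d:\sum\varphi_j=0\}$.

\begin{lemma}\label{L:laplace}
Let $f_n\to f$ and $g_n\to g$ be holomorphic functions converging uniformly on a neighborhood of $0$ in the complexification of $V$. Suppose that $f_n$ is symmetric, that $f_n(0)=0$, and that $f(\varphi)=-\frac{\lambda}{d}\sum\varphi_j^2+O(|\varphi|^3)$ with $\Re\lambda>0$. If $N_n\to+\infty$ and $\delta>0$ is small enough, then
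$$\int_{|\varphi|<\delta}g_ne^{N_nf_n}\,d\nu=\frac{\kappa}{d}\,(\lambda N_n)^{-\gamma}\bigl(g(0)+o(1)\bigr),$$
with the principal value of the power.
\end{lemma}

\begin{proof}
By symmetry, $f_n$ has no linear term. Cauchy's estimates then give $\Re f_n\leq-\epsilon|\varphi|^2$ for some $\epsilon>0$, all real $|\varphi|<\delta$, and all large $n$. The Euclidean volume of $\T$ is $\sqrt d\,(2\pi)^{d-1}$, and $|\Delta(\xi)|^2=\Delta(\varphi)^2(1+O(|\varphi|^2))$. Replace $\varphi$ by $\varphi/\sqrt{N_n}$. By dominated convergence, $N_n^\gamma$ times the integral tends to
$$\frac{g(0)}{d!\sqrt d\,(2\pi)^{d-1}}\int_V\Delta(\varphi)^2e^{-\lambda|\varphi|^2/d}\,d\varphi.$$
Mehta's integral \cite[Chapter 17]{Mehta} is $\int_{\mathbb{R}^d}\Delta^2e^{-|\varphi|^2/2}d\varphi=(2\pi)^{d/2}\prod_{j=1}^dj!$. Splitting off the direction orthogonal to $V$ and rescaling, we find that the integral over $V$ is $(d/2\lambda)^\gamma(2\pi)^{(d-1)/2}\prod_{j=1}^dj!$. This holds first for $\lambda>0$, and then for $\Re\lambda>0$ by analytic continuation.
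\end{proof}

\subsection{Away from $q=0$}

Define
$$D(x)=\sum_{j\ge0}s^{2j}(e_{2j}-c\,e_{2j+1}),\qquad W(x)=\frac1{D(x)}\sum_{j\ge0}s^{2j}e_{2j+1},$$
and let $W_n$ be the part of $W$ of degree $n$. When $q=c^{-2}$ we have $K(cx)=1+cW(x)$. So \eqref{E:ct}, \eqref{E:torus}, and continuity in $\theta$ give
\begin{equation}\label{E:pn}
p_n(\theta)=\Bigl\langle\Bigl(\sum_ix_i^{-1}\Bigr)^nW\Bigr\rangle=\int_\T\Bigl(\sum_i\xi_i^{-1}\Bigr)^nW_n(\xi)\,d\nu
\end{equation}
for all $\theta$. If $s\neq0$, then expanding $\prod(1\pm sx_i)$ shows that
\begin{equation}\label{E:W}
2sD=e^{d\theta}\prod_i(1-sx_i)-e^{-d\theta}\prod_i(1+sx_i),\qquad W=\frac{\sinh\chi}{\sinh(d\theta-\chi)},
\end{equation}
where $\chi=\sum_i\artanh(sx_i)$, with any choice of branches.

We use the Grace--Walsh--Szeg\H{o} theorem \cite[Section 3.4]{RS}: if a symmetric polynomial $D$ has degree at most one in each variable, and $x_1,\dots,x_d$ lie in a disc, then $D(x)=D(z\mathbf 1)$ for some $z$ in that disc. The idea of using it to find dominant singularities appears in work of Baryshnikov, Melczer, Pemantle, and Straub \cite{BMPS}.

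\begin{proof}[Proof of Proposition \ref{P:two} when $a<\infty$]
First take $\theta=a+\ii b$. By \eqref{E:W},
$$D(z\mathbf 1)=\prod_{j=0}^{d-1}(1-r_jz),\qquad r_j=s\coth(\theta-\ii\pi j/d).$$
If $\theta=0$, this is to be read as $r_0=d$ and $r_j=0$ for $j>0$. Otherwise the $r_j$ are distinct. Now
$$|\coth(a+\ii b')|^2=\frac{\cosh2a+\cos2b'}{\cosh2a-\cos2b'}$$
increases with $\cos 2b'$. So the $r_j$ of largest modulus, which we call dominant, are $r_0$ in case (i), and $r_0$ and $r_1$ in case (ii). Let $r=|r_0|>0$.

By the Grace--Walsh--Szeg\H{o} theorem, $D(x)\neq0$ when all $|x_i|<1/r$. Compactness and Cauchy's estimate give $W_n(\xi)=O((r+\epsilon)^n)$ for each $\epsilon>0$, uniformly for $\xi\in\T$ and for parameters close enough to $\theta$. Outside fixed neighborhoods of the $d$ points $e^{2\pi\ii j/d}\mathbf 1$, the modulus of $\sum\xi_i^{-1}$ is at most a constant smaller than $d$. So that part of \eqref{E:pn} is exponentially smaller than the claimed main terms, which have modulus $(dr+o(1))^n$. By homogeneity the $d$ neighborhoods contribute equally, and it remains to study $\xi$ near $\mathbf 1$.

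For such $\xi$, and for parameters near $\theta$, each dominant $r_j$ gives a simple zero $z_j(\xi)$ of $D(z\xi)$. It is symmetric in $\xi$, and holomorphic in $\xi$ and the parameter. The residue theorem gives, uniformly and for some $\epsilon>0$,
$$W_n(\xi)=\sum_{j\text{ dominant}}B_j(\xi)z_j(\xi)^{-n}+O((r-\epsilon)^n),$$
where the $B_j$ are also holomorphic.

We compute these functions when $s\neq0$; the results extend to $\theta=0$ by continuity. Put $\theta'=\theta-\ii\pi j/d$ and $h(v)=\artanh(se^v)$, using the branch with value $\theta'$ at $v=\log z_j(\mathbf 1)$. At that point $h'=\sinh\theta'\cosh\theta'$ and $h''/h'=\cosh2\theta'$. By \eqref{E:W}, the pole is determined by $\sum_ih(\log z_j+\ii\varphi_i)=d\theta'$, and
$$B_j(\mathbf 1)=\frac{s}{d\sinh\theta'\cosh\theta'},\qquad \log\frac{z_j(\xi)}{z_j(\mathbf 1)}=\frac{\cosh2\theta'}{2d}\sum_i\varphi_i^2+O(|\varphi|^3).$$
Also $\log(\frac1d\sum\xi_i^{-1})=-\frac1{2d}\sum\varphi_i^2+O(|\varphi|^3)$. So Lemma \ref{L:laplace} applies with $N_n=n$ and $\lambda=\cosh^2\theta'$. Here $\Re\lambda\geq\frac12$ and $\Re\cosh\theta'>0$, because $|\Im\theta'|\leq\pi/4$ in the limit. The total contribution of the $j$th pole at the parameter $\theta_n$ is therefore asymptotic to
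$$\kappa\,n^{-\gamma}(\cosh\theta')^{1-d^2}B_j(\mathbf 1)\,(ds\coth\theta')^n=s^{n+1}m_n(\theta'),$$
with $\theta'=\theta_n-\ii\pi j/d$.
\end{proof}

\subsection{Near $q=0$}

As $q\to0$ the ratios $r_j/r_0$ all tend to 1, so we need another contour. We use the change of variable from Stembridge's theory of enriched $P$-partitions \cite{Stembridge}. For $|t|<1$ and $n\geq1$, let
$$F_n(t)=\Bigl(\frac{1+t}{1-t}\Bigr)^{n+1}q\,P_n(q),\qquad\text{where } q=\frac{4t}{(1+t)^2}.$$
Then $F_n(e^{-2d\theta})=p_n(\theta)/s^{n+1}$ for $\Re\theta>0$. Put $U(x)=\sum_i(1+x_i)/(1-x_i)$.

\begin{lemma}\label{L:small}
Uniformly for $y$ in a fixed neighborhood of $0$,
$$F_n(y^d)=2^{d^2+1}y^{d^2}\int_\T\frac{U(y\xi)^n}{\prod_i(1-y^2\xi_i^2)^d}\,d\nu+O\bigl((d-\tfrac12)^n\bigr).$$
\end{lemma}

\begin{proof}
We may assume that $t=y^d=e^{-2d\theta}\neq0$. Substitute $x_i=1/(su_i)$, and let $\Lambda=\prod_i(u_i-1)/(u_i+1)$. When all $|u_i|$ are large, \eqref{E:W} gives
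$$W=e^{-d\theta}\frac{1-\Lambda}{\Lambda-t}=-e^{-d\theta}+2s\sum_{m\geq1}t^m\Lambda^{-m}.$$
The constant contributes nothing to \eqref{E:pn}, since $n\geq 1$. Hence $F_n(t)=2\sum_{m\geq1}b_{n,m}t^m$, where
$$b_{n,m}=\frac1{d!}\oint\cdots\oint\Bigl(\sum_iu_i\Bigr)^n\Delta(u)\Delta(u^{-1})\,\Lambda^{-m}\prod_i\frac{du_i}{2\pi\ii\,u_i}$$
is an integral over large circles. In each variable the only finite poles are 0 and 1. Replace each circle by the union of $\Gamma_0=\{|u|=\eta\}$ and $\Gamma_1=\{|u-1|=\eta|u+1|\}$, where $\eta\leq\frac13$ is so small that $(d-1)\frac{1+\eta}{1-\eta}+\eta\leq d-\frac12$.

On all these contours $|\Lambda|\geq\eta^d$. If some variable lies on $\Gamma_0$, then $|\sum u_i|\leq d-\frac12$. So these terms contribute $O((d-\frac12)^n)$ to $F_n(t)$ when $|t|\leq\eta^d/2$.

If all variables lie on $\Gamma_1$, substitute $u_i=(1+y_i)/(1-y_i)$. Then
$$\frac{du_i}{u_i}=\frac{2\,dy_i}{1-y_i^2},\qquad \Bigl(1-\frac{u_i}{u_j}\Bigr)\Bigl(1-\frac{u_j}{u_i}\Bigr)=\frac{4y_iy_j(1-y_i/y_j)(1-y_j/y_i)}{(1-y_i^2)(1-y_j^2)}.$$
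So this part of $b_{n,m}$ is $2^{d^2}\bigl\langle U^n\prod_i(1-x_i^2)^{-d}/(x_1\cdots x_d)^{m-d}\bigr\rangle$. Sum over $m$ using \eqref{E:torus}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:two} when $a=\infty$]
Let $y_n=e^{-2\theta_n}$, $N_n=n|y_n|$, and $\beta=-2b$. Then $y_n\to0$, $N_n\to\infty$, and $y_n/|y_n|\to e^{\ii\beta}$. Uniformly for $\xi$ in bounded subsets of $\mathbb{C}^d$,
\begin{equation}\label{E:phase}
\frac1{|y_n|}\log\frac{U(y_n\xi)}{d}\longrightarrow\frac2d\,e^{\ii\beta}\sum_i\xi_i.
\end{equation}

We first maximize the real part of this limit on $\T$. That is, we maximize $\sum\cos\psi_i$ subject to $\sum\psi_i\equiv d\beta\pmod{2\pi}$. At a maximum, varying two angles with their sum fixed shows that each pair has $\psi_i\equiv\psi_j$ or $\psi_i+\psi_j\equiv\pi$. A pair of the second kind forces $\sum\cos\psi_i\leq d-2$. This is less than the attainable value $d\cos\beta$: for $d\geq3$ we have $d\cos\beta\geq d-\pi^2/(2d)>d-2$, and for $d=2$ we have assumed that $|\beta|<\pi/2$. So all the $\psi_i$ are congruent to one value $\beta+2\pi j/d$. It follows that the maximum is attained only at $\xi=\mathbf 1$ in case (i), and only at $\mathbf 1$ and $e^{2\pi\ii/d}\mathbf 1$ in case (ii).

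Near $\mathbf 1$, apply Lemma \ref{L:laplace} with $f_n=|y_n|^{-1}\log(U(y_n\xi)/U(y_n\mathbf 1))$ and $\lambda=e^{\ii\beta}$. Since $U(y_n\mathbf 1)=d\coth\theta_n$, the contribution to $F_n$ in Lemma \ref{L:small} is asymptotic to
$$2^{d^2+1}y_n^{d^2}\,\frac\kappa d\,(ny_n)^{-\gamma}(d\coth\theta_n)^n\sim m_n(\theta_n).$$
In case (ii) the second maximum is handled by replacing $y_n$ with $e^{2\pi\ii/d}y_n$, and it contributes $(1+o(1))m_n(\theta_n-\ii\pi/d)$. By \eqref{E:phase}, the rest of the integral is smaller by a factor $O(e^{-\epsilon N_n})$ for some $\epsilon>0$. The error in Lemma \ref{L:small} is also negligible, since $|m_n(\theta_n)|=(d+o(1))^n$.
\end{proof}

Lemma \ref{L:small} also covers the range where $n|y|$ stays bounded. Let
$$H(\tau)=\sum_{k\geq0}\tau^k\prod_{i=0}^{d-1}\frac{i!}{(k+i)!}.$$

\begin{prop}\label{P:edge}
Locally uniformly for $\tau\in\mathbb{C}$,
$$\frac{(2n/d)^{d^2}}{2^{d^2+1}d^n}\,F_n\Bigl(\Bigl(\frac{d}{2n}\Bigr)^d\tau\Bigr)\longrightarrow\tau^dH(\tau).$$
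\end{prop}

\begin{proof}
Take $y=d\zeta/(2n)$ in Lemma \ref{L:small}, where $\zeta^d=\tau$. The limit is $\tau^d\int_\T\exp(\zeta\sum\xi_i)\,d\nu$. By \eqref{E:torus}, this integral is $\sum_kf^{(k^d)}\tau^k/(dk)!$, where $(k^d)$ is the rectangle with $d$ rows of length $k$. The hook length formula identifies the sum as $H(\tau)$.
\end{proof}

\subsection{Comparing the Two Terms}

\begin{lemma}\label{L:ratio}
Let $a_n$ be real numbers with $a_n\to a\in[0,\infty]$, and put
$$\theta_n^*=a_n+\frac{\ii\pi}{2d},\qquad N_n=ne^{-2a_n},\qquad \omega=\frac{-4}{e^{\ii\pi/d}-e^{-4a}e^{-\ii\pi/d}}.$$
Then $\Im\omega>0$, and for every complex sequence $h_n\to0$,
\begin{align*}
m_n(\theta_n^*+h_n)&=m_n(\theta_n^*)\exp\bigl((\omega+o(1))N_nh_n+o(1)\bigr),\\
m_n(\theta_n^*+h_n-\ii\pi/d)&=\overline{m_n(\theta_n^*)}\exp\bigl((\overline\omega+o(1))N_nh_n+o(1)\bigr).
\end{align*}
In particular, if $\theta_n=\theta_n^*-\ii b_n$ with $b_n$ real and $b_n\to0$, then
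\begin{equation}\label{E:ratio}
\left|\frac{m_n(\theta_n-\ii\pi/d)}{m_n(\theta_n)}\right|=\exp\bigl(-(2\Im\omega+o(1))N_nb_n+o(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The denominator of $\omega$ has positive imaginary part, so $\Im\omega>0$. On the segment from $\theta_n^*$ to $\theta_n^*+h_n$,
$$\frac{m_n'(\theta)}{m_n(\theta)}=-\frac{2n}{\sinh2\theta}+O(1)=(\omega+o(1))N_n+O(1).$$
Integration gives the first formula. The second follows by conjugation, because $\theta_n^*-\ii\pi/d=\overline{\theta_n^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:asym}]
Conjugating if necessary, write $q_n=\sech^2(d\theta_n)$ with $\Re\theta_n\geq0$ and $0\leq\Im\theta_n<\frac{\pi}{2d}$. The claim is that $p_n(\theta_n)\sim s^{n+1}m_n(\theta_n)$. It is enough to prove this along subsequences on which the limits $a$ and $b$ exist. The condition $n^d|q_n|\to\infty$ gives $ne^{-2\Re\theta_n}\to\infty$, so Proposition \ref{P:two}(i) applies unless $b=\frac\pi{2d}$.

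If $b=\frac\pi{2d}$, then $a=0$, since otherwise $|\arg q_n|\to\pi$. Write $\theta_n=\frac{\ii\pi}{2d}+a_n-\ii b_n$. Then $q_n^{-1/2}=\cosh(d\theta_n)\sim d(b_n+\ii a_n)$. The condition on $\arg q_n$ gives $b_n\geq\epsilon|q_n|^{-1/2}$ for some $\epsilon>0$, so $nb_n\to\infty$. By \eqref{E:ratio}, the second term in Proposition \ref{P:two}(ii) is negligible.
\end{proof}

The theorem shows that no algebraic formula like \eqref{E:source} exists for a longer monotone pattern. At $q=1$ this is a familiar consequence of Regev's result.

\begin{cor}
If $d\geq3$ and $q$ is a positive rational number, then $\mathcal{P}_d(q,z)$ is a transcendental function of $z$.
\end{cor}

\begin{proof}
If an algebraic series in $\mathbb{Q}[[z]]$ has coefficients asymptotic to $Lr^nn^{-\gamma}$ with $L\ne0$, then $\gamma$ is not a positive integer and $L\,\Gamma(1-\gamma)$ is algebraic \cite{Flajolet}. The first condition fails for odd $d$. For even $d$, the number $\kappa A(q)\Gamma(1-\gamma)$ is a nonzero algebraic multiple of $\pi^{1-d/2}$, so the second fails.
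\end{proof}

\section{Zeros}\label{S:zeros}

We can now prove the central result.

\begin{theorem}\label{T:real}
For every $d\geq2$ there is an $n_0(d)$ such that, for all $n\geq n_0(d)$, the peak polynomial of $\mathcal{S}_n(J_{d+1})$ has $\lfloor(n-1)/2\rfloor$ distinct negative zeros and no others. For the pattern 321, one may take $n_0(2)=1$.
\end{theorem}

We need two lemmas about the zeros closest to the origin. The function $H$ is a generalized Bessel function, and the reality of its zeros is classical. We give a proof because we also need them to be simple.

\begin{lemma}\label{L:H}
All zeros of $H$ are real and simple.
\end{lemma}

\begin{proof}
The Laguerre--P\'olya class consists of the locally uniform limits of real polynomials with only real zeros. We use two standard facts about it \cite{CC}. First, it is preserved when the coefficient of $\tau^k$ is multiplied by $1/(k+r)!$ for all $k$, where $r$ is a fixed integer and the reciprocal factorial of a negative integer is 0. For $r\geq0$ this is Laguerre's theorem; for $r<0$, combine the case $r=0$ with the operator $\tau^{-r}(d/d\tau)^{-r}$. Second, if $f$ is in the class and is not a constant multiple of an exponential, then $(f'/f)'<0$ at every real point where $f\neq0$. So a real multiple zero of $f'$ is also a zero of $f$.

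For $j\geq0$ let
$$H_j(\tau)=\sum_{k\geq0}\frac{\tau^k}{k!\prod_{i=1}^{d-1}(k+i-j)!}.$$
Starting from $e^\tau$, the first fact puts every $H_j$ in the class. As $H$ is a constant multiple of $H_0$, its zeros are real. Each $H_j$ is nonconstant of order $1/d<1$, and $H_{j+1}'=H_j$. By the second fact, a multiple zero $\tau_0$ of $H_0$ would be a zero of $H_j$ of multiplicity at least $j+2$ for every $j$. Note that $\tau_0\neq0$. But with $\vartheta=\tau\frac{d}{d\tau}$,
$$\vartheta\prod_{i=1}^{d-1}(\vartheta+i-j)\,H_j=\tau H_j.$$
This equation has order $d$ and is nonsingular at $\tau_0$, so $H_j$ cannot vanish there to order $d$. Taking $j=d-2$ gives a contradiction.
\end{proof}

\begin{lemma}\label{L:tiny}
For large $n$, the polynomial $P_n$ has at least $d-1$ distinct zeros in $(-e^{-n/d},0)$.
\end{lemma}

\begin{proof}
Let $\pi\in\mathcal{S}_n(J_{d+1})$ have $k$ peaks. Its descent positions form at most $k+1$ intervals, each of size at most $d-1$. Its ascent positions also form at most $k+1$ intervals. To specify $\pi$, give the pairs $(i,\pi_i)$ for which $i$ is a descent or $i=n$, and then assign each remaining value to an interval of ascents. Thus, for all $k$,
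$$a_{n,k}\leq(n^2+1)^{d(k+1)}(k+1)^n.$$

Now let $j\leq d-1$ and $n\geq2j+2$. Concatenate $j+1$ increasing runs, where the $i$th run contains $i$ and $n+1-i$, and the other values are assigned freely. The result avoids $J_{d+1}$ and has $j$ peaks. Hence $a_{n,j}\geq(j+1)^{n-2j-2}$.

Take $q=-e^{-n/(j+1)}$. There is an $\epsilon>0$ with
$$\frac{k-j}{j+1}-\log\frac{k+1}{j+1}\geq\epsilon(k+1)\qquad\text{for all }k\geq 0,\ k\neq j.$$
So for $k\ne j$ the ratio $|a_{n,k}q^k|/|a_{n,j}q^j|$ is $O\bigl(((n^2+1)^de^{-\epsilon n})^{k+1}\bigr)$, uniformly in $k$. The sum of these ratios tends to 0, and so $P_n(q)$ has sign $(-1)^j$ for large $n$. Letting $j=0,\dots,d-1$ gives $d-1$ sign changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:real} for $d\geq3$]
Clearly $P_n$ has no zero in $[0,\infty)$. Suppose that, for infinitely many $n$, it has a zero $q_n$ that is nonreal or multiple. Conjugating if necessary, write $q_n=\sech^2(d\theta_n)$, where
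$$\theta_n=\theta_n^*-\ii b_n,\qquad\theta_n^*=a_n+\frac{\ii\pi}{2d},\qquad a_n>0,\qquad0\leq b_n<\frac\pi{2d}.$$
Let $N_n=ne^{-2a_n}$. Pass to a subsequence on which $a_n$, $b_n$, and $N_n$ converge in $[0,\infty]$. There are two cases.

\emph{Case 1: $N_n\to\infty$.} Since $p_n(\theta_n)=0$, Proposition \ref{P:two}(i) forces $b_n\to0$. Then Proposition \ref{P:two}(ii) forces the ratio in \eqref{E:ratio} to tend to 1, so $N_nb_n\to0$. We may assume that $m_n(\theta_n^*)/|m_n(\theta_n^*)|$ has a limit $e^{\ii\psi}$. Consider
$$g_n(\zeta)=\frac{p_n(\theta)}{\sinh^{n+1}(d\theta)\,|m_n(\theta_n^*)|},\qquad\text{where }\theta=\theta_n^*+\frac{\zeta}{N_n}.$$
On any fixed disc, $g_n$ is holomorphic for large $n$. Apply Proposition \ref{P:two}(ii) and Lemma \ref{L:ratio} along an arbitrary bounded sequence of values of $\zeta$. They show that, locally uniformly,
$$g_n(\zeta)\longrightarrow g(\zeta)=e^{\ii\psi+\omega\zeta}+e^{-\ii\psi+\overline\omega\zeta}.$$
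Since $\omega\neq\overline\omega$, all zeros of $g$ are simple.

On the other hand, $\sech^2(d\theta)$ takes the values $q_n$ and $\overline{q_n}$ at $\theta_n^*\mp\ii b_n$. If $b_n>0$, then $g_n$ vanishes at both points $\pm\ii N_nb_n$. If $b_n=0$, then $q_n$ is real and hence multiple, so $g_n$ has a multiple zero at 0. In either event, Hurwitz's theorem gives $g$ a multiple zero at 0, which is a contradiction.

\emph{Case 2: $N_n$ is bounded.} The number $t_n=e^{-2d\theta_n}$ is a nonreal or multiple zero of $F_n$, and we may assume that $(2n/d)^dt_n$ has a finite limit $\tau_0$. By Proposition \ref{P:edge}, $\tau_0$ is a zero of $\tau^dH(\tau)$, so it is real. Since $\overline{t_n}$ is also a zero of $F_n$, Hurwitz's theorem shows that $\tau_0$ is a multiple zero. Lemma \ref{L:H} now gives $\tau_0=0$.

For small fixed $\delta>0$ and large $n$, Hurwitz's theorem also shows that $F_n$ has exactly $d$ zeros in $|t|<\delta n^{-d}$, counted with multiplicity. One is $t=0$, and Lemma \ref{L:tiny} supplies $d-1$ distinct negative ones. So all $d$ are real and simple. But $t_n$ is eventually among them, which is again a contradiction.
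\end{proof}

\begin{proof}[Proof of Theorem \ref{T:real} for $d=2$]
Let $G_n(v)=v^nP_{n+1}(1-v^{-2})$. This is an even or odd polynomial of degree $n$ with positive leading coefficient. It has no real zero with $|v|\geq1$. By \eqref{E:source}, $\sum_nG_nz^n=\Phi(Y)$, where $\Phi=C^2$ and $Y=vz-z^2$. The recurrence $(r+2)C_{r+1}=(4r+2)C_r$ gives
$$Y(1-4Y)\Phi'+(2-6Y)\Phi=2.$$
Moreover,
$$Y(1-4Y)=(1-3vz+2z^2)\,z\frac{\partial Y}{\partial z}+(1-v^2)\,z\frac{\partial Y}{\partial v}.$$
Comparing coefficients of $z^n$, we obtain for $n\geq2$
$$(n+2)G_n=3(n+1)vG_{n-1}-(1-v^2)G_{n-1}'-2(n+1)G_{n-2},$$
with $G_0=1$ and $G_1=2v$.

Suppose that $G_{n-1}$ has $n-1$ simple real zeros, strictly interlaced by those of $G_{n-2}$. At each of them $1-v^2>0$, and $G_{n-1}'$ and $G_{n-2}$ have the same nonzero sign. So $G_n$ has the opposite sign. Hence $G_n$ has a zero in each of the $n$ open intervals that they determine, which continues the induction. Finally, the $\lfloor n/2\rfloor$ zeros of $G_n$ in $(0,1)$ give that many distinct negative zeros of $P_{n+1}$.
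\end{proof}

By Newton's inequalities, the sequence $(a_{n,k})_k$ is log-concave and unimodal for $n\geq n_0(d)$. For $d\geq3$ our proof gives no value for $n_0(d)$, and we leave open whether $n_0(d)=1$. We can, however, say where the zeros lie.

\begin{prop}\label{P:density}
For fixed $a>0$, the number of zeros of $P_n$ in the interval $[-1/\sinh^2(da),0)$ is
$$\frac n\pi\arctan\frac{\sin(\pi/d)}{\sinh2a}+o(n).$$
\end{prop}

\begin{proof}
Call the arctangent $\psi(a)$. It decreases from $\pi/2$ to 0 on $(0,\infty)$. At $\theta=a+\frac{\ii\pi}{2d}$ we have $q=-1/\sinh^2(da)$ and $\arg\coth\theta=-\psi(a)$. By Proposition \ref{P:two}(ii), uniformly for $a$ in compact subsets of $(0,\infty)$,
$$F_n(-e^{-2da})=2|m_n(\theta)|\bigl(\cos(n\psi(a)+\psi_0(a))+o(1)\bigr),$$
where $\psi_0$ is continuous and independent of $n$. So each fixed interval $a_1<a<a_2$ yields at least $\frac n\pi(\psi(a_1)-\psi(a_2))-O(1)$ zeros. Letting $a_2\to\infty$ gives the required lower bound, and letting $a_1\to0$ gives the corresponding lower bound on the rest of the negative axis. These bounds add up to $n/2+o(n)$, and $\deg P_n<n/2$, so both are sharp.
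\end{proof}

\section{Permutations with a Given Number of Peaks}\label{S:coeff}

For $q=\sech^2(d\theta)>0$, define
$$\mu(q)=\frac{qR'(q)}{R(q)}=\frac{\coth(d\theta)}{d\sinh2\theta}-\frac1{2\sinh^2(d\theta)},\qquad\sigma^2(q)=q\mu'(q).$$
Here $\theta$ is real for $q\leq1$ and purely imaginary for $q\geq1$.

\begin{theorem}\label{T:coeff}
We have $\sigma^2>0$, and $\mu$ is an increasing bijection from $(0,\infty)$ to $(0,\frac12)$. If $k\to\infty$ and $n-2k\to\infty$, and $q$ is defined by $\mu(q)=k/n$, then
$$a_{n,k}\sim\frac{\kappa\,A(q)}{\sqrt{2\pi}\,\sigma(q)}\cdot\frac{R(q)^n}{q^k\,n^{d^2/2}}.$$
If instead $k\geq d-1$ is fixed and $n\to\infty$, then
$$a_{n,k}\sim2^{d^2-2k-1}\,d^n\Bigl(\frac{2n}d\Bigr)^{d(k+1-d)}\prod_{i=0}^{d-1}\frac{i!}{(k+1-d+i)!}.$$
\end{theorem}

We use the classical local limit theorem for real-rooted polynomials; see Bender \cite{Bender} and Pitman \cite{Pitman}. It says that if $X_n$ has a real-rooted probability generating polynomial, mean $M_n$, and variance $V_n\to\infty$, then
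\begin{equation}\label{E:llt}
\sqrt{2\pi V_n}\,\Pr(X_n=j)-e^{-(j-M_n)^2/(2V_n)}\longrightarrow0\quad\text{uniformly in }j.
\end{equation}

\begin{proof}
We begin with the two ends of the positive axis. Near $q=0$, the quantity $y=e^{-2\theta}$ is analytic in $q^{1/d}$, and $y\sim(q/4)^{1/d}$. Both $R$ and $Ay^{-(d-1)^2/2}$ are analytic and nonzero at $y=0$, and $\log R=\log d+2y+O(y^2)$. Therefore
\begin{equation}\label{E:zero}
\mu\sim\frac2d\Bigl(\frac q4\Bigr)^{1/d},\qquad\sigma^2\sim\frac\mu d\qquad(q\to0).
\end{equation}
Near $q=\infty$, the variable $\theta$ is analytic in $v=q^{-1/2}=\cosh(d\theta)$. Both $vR$ and $A/v$ are analytic and nonzero at $v=0$, where $\log(vR)$ has derivative $2/(d\sin(\pi/d))$. Therefore
\begin{equation}\label{E:infty}
\frac12-\mu\sim\frac{q^{-1/2}}{d\sin(\pi/d)},\qquad\sigma^2\sim\frac12\Bigl(\frac12-\mu\Bigr)\qquad(q\to\infty).
\end{equation}
These descriptions also show that the first two derivatives of $\log A$ with respect to $\log q$ are bounded on $(0,\infty)$.

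Now let $q=q_n>0$ satisfy $n^dq\to\infty$ and $q/n^2\to0$. Define $X_n$ by $\Pr(X_n=j)=a_{n,j}q^j/P_n(q)$. Theorem \ref{T:asym} holds uniformly at the points $qe^\zeta$ with $|\zeta|\leq1$. We may thus take logarithms and differentiate at $\zeta=0$, which gives
\begin{equation}\label{E:moments}
M_n=n\mu(q)+O(1),\qquad V_n=n\sigma^2(q)+O(1).
\end{equation}

If the zeros of $P_n$ are $-\alpha_1,-\alpha_2,\dots$, then $V_n=\sum_jq\alpha_j/(q+\alpha_j)^2$. For large $n$ all the $\alpha_j$ are positive by Theorem \ref{T:real}. By Proposition \ref{P:density}, a positive proportion of them lie in $[1,2]$. Taking $q$ fixed in \eqref{E:moments}, we get $\sigma^2(q)>0$. Together with \eqref{E:zero} and \eqref{E:infty}, this proves the claim about $\mu$.

Suppose that $\mu(q)=k/n$, with $k\to\infty$ and $n-2k\to\infty$. By \eqref{E:zero} and \eqref{E:infty}, we have $n^dq\to\infty$, $q/n^2\to0$, and $n\sigma^2(q)\to\infty$. So $M_n=k+O(1)$ and $V_n\sim n\sigma^2(q)$. Theorem \ref{T:real} allows us to apply \eqref{E:llt}, which gives
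$$\frac{a_{n,k}q^k}{P_n(q)}\sim\frac1{\sigma(q)\sqrt{2\pi n}}.$$
The first formula now follows from Theorem \ref{T:asym}.

For the second, put $q=4(d/2n)^d\tau$ with $\tau$ bounded. The corresponding $t$ is $(1+o(1))(d/2n)^d\tau$, so $nt\to0$. Hence Proposition \ref{P:edge} remains true with $qP_n(q)$ in place of $F_n$. Compare the coefficients of $\tau^{k+1}$.
\end{proof}

\begin{cor}
The number of peaks of a uniformly random member of $\mathcal{S}_n(J_{d+1})$ satisfies \eqref{E:llt}, with mean and variance
$$\frac{d^2-1}{3d^2}\,n+O(1)\qquad\text{and}\qquad\frac{(d^2-1)(2d^2+7)}{45d^4}\,n+O(1).$$
\end{cor}

\begin{proof}
Take $q=1$ in \eqref{E:moments}. Near $\theta=0$ we have $\log q=-d^2\theta^2+O(\theta^4)$ and
$$\mu=\frac{d^2-1}{3d^2}-\frac{(d^2-1)(2d^2+7)}{45d^2}\,\theta^2+O(\theta^4),$$
which give $\mu(1)$ and $\sigma^2(1)$.
\end{proof}

As $d\to\infty$, these two constants tend to $1/3$ and $2/45$, the values for unrestricted permutations.

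\end{document}
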